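# Distributed and Secure Computation of Strongly Convex Programs, with Bounded Leakage When the Optimum Is Unpredictable

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of $K$ processors must solve a convex program with $M$ public variables. Each processor has private variables and constraints of arbitrary complexity. We ask how much the processors must learn about each other in addition to the optimum. For strongly convex local problems with bounded multipliers and condition number $\kappa$, we give an algorithm whose communication is polynomial in $K$, $M$, $\log\kappa$ and the number of digits computed. On average over the nodes, its leakage is at most $\frac M2\log_2\kappa+4M+2$ bits, plus the number of bits of the optimum that the node could have predicted alone. If the optimum has a bounded density given each node's data, the leakage therefore stays bounded as the error tends to zero. A converse shows that, for fixed $K$ and polynomial communication, both the $\log\kappa$ term and the predictability term are necessary, up to constant factors and lower order terms. The guarantee is information-theoretic. It assumes that nodes follow the protocol, that coalitions are minorities smaller than the graph's connectivity, and that local computation is unrestricted.**

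***Index Terms*— Distributed Computing, Convex Optimization, Privacy, Lyapunov Drift**

## I. INTRODUCTION

Neely [1] proposed solving a convex program over a graph of processors with two goals. Each node should handle only its own constraints and exchange short messages, and each node's private variables should stay hidden. The privacy argument of [1] is that rescaling the private variables leaves the messages unchanged. This does not limit what the messages reveal, and every further iteration may reveal more. Here we ask whether a network can compute more and more digits of the optimum without learning more and more about everything else.

Existing methods do not answer this question. The communication cost of convex programming is studied in [2][3][4]. For general programs, these protocols send a node on the order of $M^2$ bits per digit of accuracy, up to logarithmic factors, and the resulting bound on leakage grows without limit. Shorter messages suffice when one party already knows the whole problem [5][6]. Differentially private methods give up accuracy [7] or restrict which objectives are indistinguishable [8]. Masking methods [9][10] protect individual terms of the objective but do not hide their sum. General secure computation [11] leaks nothing, but requires each node to secret-share its entire local problem. Cryptographic assumptions can remove that communication cost [12]. The closest earlier idea is the secure median protocol of [13], a one-dimensional search whose steps can all be deduced from the answer.

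We make three contributions. First, we give an algorithm in which each node performs a random walk, and the network steers it with slightly biased coin flips. We prove that the flips can be simulated from the node's own data and the optimum, up to an explicit relative entropy. For most locations of the optimum, this quantity is independent of the accuracy, whatever problems the other nodes hold. We know of no earlier bound of this kind for general strongly convex programs with polynomial communication. Second, we identify when leakage can be forced to grow: it can happen when a node is able to predict digits of the optimum. Third, we find a Lyapunov function whose drift pays for the information in the flips with leading constant exactly one. Any larger constant would leave an excess proportional to the number of digits.

Several ingredients have known origins. Revealing a point gradually through a martingale is the idea of stochastic localization [14], and Hessian-shaped steps appear in the Dikin walk [15]. One step of our recursion (4) has the convex form used in Gaussian variational inference [16]. Its formal continuous limit is a logarithmic Monge–Ampère flow [17], whose martingale interpretation appears in [18]. The converse uses the standard privacy tradeoff for table lookup [19][20].

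Section II defines the problem and the leakage measure. Section III gives the algorithm and both main theorems, and Section IV proves them.

## II. PROBLEM FORMULATION

There are $K$ nodes, joined by the private links of an undirected graph. As in [1], they want to solve the following problem.

*Problem A:*

$$\begin{aligned}\text{Minimize:}\quad&\textstyle\sum_{k=1}^K g_k(x,p_k)\\ \text{Subject to:}\quad& f_k(x,p_k)\le b_k,\quad p_k\in\Theta_k,\quad x\in\Omega\cap\Omega_k\quad\text{for all }k.\end{aligned}$$

The vector $x\in\mathbb R^M$ holds the public variables, and $p_k$ is private to node $k$. The sets are compact and convex, and the functions are continuous and convex. Only node $k$ knows its data $I_k=(g_k,f_k,b_k,\Theta_k,\Omega_k)$. There is no limit on the size of this data.

Let $\phi_k(x)$ be the minimum of $g_k(x,p_k)$ over those $p_k$ for which $(x,p_k)$ satisfies the constraints of node $k$. Put $\phi_k(x)=\infty$ if there are none. Each $\phi_k$ is closed and convex, and Problem A is equivalent to:

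*Problem B:*

$$\text{Minimize:}\quad\textstyle\sum_{k=1}^K\phi_k(x).$$

We assume feasibility, and write $x^*$ for the optimum and $g^*$ for the optimal cost. Norms are Euclidean, and $\log$ has base two.

### A. The Regularity Assumptions

We assume that there are publicly known constants $G\ge\sigma>0$ such that:

- **(A1)** $\Omega\subseteq[0,1]^M$.
- **(A2)** Each function $\phi_k(x)-\frac\sigma2\|x\|^2$ is convex.
- **(A3)** There are subgradients $\lambda_k^*\in\partial\phi_k(x^*)$ with $\sum_k\lambda_k^*=0$, whose entries are at most $G$ in magnitude.

Define the condition number $\kappa\triangleq G/\sigma$. Subgradients summing to zero exist whenever the domains of the $\phi_k$ share an interior point, so (A3) takes the place of the interior point assumption of [1]. No differentiability is assumed.

### B. Leakage and Predictability

Nodes follow the protocol, but a coalition $C$ of nodes may pool its observations. Its *view* consists of its data $I_C$, its random choices, and all messages on its links. Given a prior distribution on $(I_1,\ldots,I_K)$, define the conditional mutual information

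$$\mathrm{Leak}(C)\triangleq \mathbb I\big(I_1,\ldots,I_K;\ \mathrm{View}_C\ \big|\ I_C,x^*\big).\tag{1}$$

This is what the coalition learns beyond its own data and the exact optimum. The data of different nodes may be dependent.

Fix an integer $n\ge1$. Divide $[0,1]^M$ into $2^{Mn}$ cubical *cells* of side $2^{-n}$, and let $[x]$ be the cell containing $x$. Thus $[x^*]$ lists the first $n$ binary digits of each coordinate of the optimum. The *predictability* of the optimum at node $k$ is

$$\Delta_k\triangleq Mn-\mathbb H\big([x^*]\ \big|\ I_k\big).\tag{2}$$

We always have $0\le\Delta_k\le Mn$. If $x^*$ has conditional density at most $A$ given $I_k$, then $\Delta_k\le\log A$ for every $n$.

## III. OPTIMIZATION BY STEERED RANDOM WALKS

Fix a failure probability $\beta\in(0,1)$. The public parameters are

$$T=\ln(\kappa4^n),\qquad V=\left\lceil \frac{4KM(T+3)}\beta\right\rceil,\qquad N=V^8,\qquad\alpha=V^{-2},$$

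$$h=1-e^{-T/N},\qquad\mu_t=G(1-h)^t,\qquad\nu=\mu_N/G^2.$$

The algorithm runs for $N$ iterations, while $\mu_t$ falls from $G$ to $\mu_N=\sigma4^{-n}$.

Let $\omega$ be uniform on the sphere of radius $\sqrt M$ in $\mathbb R^M$, so that $\mathbb E\,\omega\omega^T$ is the identity. Before any communication, node $k$ defines functions on $\mathbb R^M$ by the backward recursion

$$F_{k,N}(x)=\min_y\Big\{\phi_k(y)+\frac{\|x-y\|^2}{2\nu}\Big\},\tag{3}$$

$$F_{k,t}(x)=\min_{S\succ0}\Big\{\mathbb E\,F_{k,t+1}(x+S\omega)-h\mu_t\ln\det S\Big\}.\tag{4}$$

The second minimum is over symmetric positive definite matrices. Lemma 1 below shows that these functions are differentiable and strongly convex, and that the minimizers are unique. Node $k$ starts at the minimizer $x_k[0]$ of $F_{k,0}$.

We first describe the algorithm with a coordinator, which the nodes will then emulate. The coordinator keeps a counter with $Q[0]=0$.

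*The Iterative Algorithm:* For $t=0,\ldots,N-1$:

1. Node $k$ sets $x_k=x_k[t]$ and $\lambda_k=\nabla F_{k,t}(x_k)$. It finds the minimizer $S_k$ in (4) at $x_k$, draws an independent copy $\omega_k$ of $\omega$, and reports $(x_k,\lambda_k,S_k,\omega_k)$.

2. The coordinator sets $H_k=h\mu_tS_k^{-2}$ and computes the Newton point and directions
$$\hat x=\Big(\sum_kH_k\Big)^{-1}\sum_k(H_kx_k-\lambda_k),\qquad u_k=\hat x-x_k.\tag{5}$$

3. It sets $v_k=\theta hS_k^{-1}u_k$, where $\theta$ is the largest number in $(0,1]$ for which $v[t]=(v_1,\ldots,v_K)$ has norm at most $\alpha$. If $Q[t]\ge V^2$, steering is *switched off* and $v[t]=0$ instead. The counter becomes $Q[t+1]=Q[t]+\|v[t]\|^2$.

4. It draws independent signs $s_k\in\{-1,1\}$ with means $v_k\cdot\omega_k$. Node $k$ receives only $s_k$, and moves to
$$x_k[t+1]=x_k[t]+s_kS_k\omega_k.\tag{6}$$

Finally, node $k$ outputs the minimizer $y_k$ in (3) at $x=x_k[N]$, together with a private vector $p_k$ attaining $\phi_k(y_k)$. The reports and the coordinator's arithmetic use $O(T+\log V)$ bits per number. Section IV accounts for the rounding.

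To remove the coordinator, suppose that $K>2r$ and that the graph is $(r+1)$-vertex-connected, where $r\ge1$. We use the following theorem of Ben-Or, Goldwasser and Wigderson [11]. Parties with private pairwise channels can evaluate any randomized Boolean circuit with communication polynomial in $K$ and the circuit size. The view of any $r<K/2$ parties can be simulated exactly from their own inputs and outputs.

The coordinator is a circuit of size polynomial in $V$, and its counter is kept secret-shared between iterations. Nonadjacent nodes obtain a private channel by sending additive shares along $r+1$ internally disjoint paths [21].

*Theorem 1: (Algorithm Performance)* Suppose that (A1)–(A3) hold, that $K>2r\ge2$, and that the graph is $(r+1)$-vertex-connected. Define

$$\delta\triangleq2^{-n}\sqrt V,\qquad\Lambda\triangleq\frac M2\log\kappa+4M+2.$$

(a) The total communication is polynomial in $V$, regardless of the size of the local problems.

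(b) Each pair $(y_k,p_k)$ satisfies all constraints of node $k$. With probability at least $1-\beta$,

$$\sum_k\|y_k-x^*\|^2\le\delta^2,\qquad\sum_kg_k(y_k,p_k)\le g^*+\sigma\delta^2+G\sqrt{KM}\,\delta.\tag{7}$$

(c) For each $k$ there is a probability distribution $\pi_k$ on the cells, determined by $I_k$ and the public parameters. For each coalition $C$ of at most $r$ nodes there is a simulated view $\mathrm{Sim}_C$, whose law is determined by $I_C$, $x^*$ and the public parameters. For every program and all disjoint coalitions $C_1,C_2,\ldots$ of at most $r$ nodes each, the relative entropies in bits satisfy

$$\sum_j\mathrm{KL}\big(\mathrm{View}_{C_j}\,\big\|\,\mathrm{Sim}_{C_j}\big)\le\sum_{k=1}^K\Big[\Lambda+\log\big(2^{Mn}\pi_k([x^*])\big)\Big].\tag{8}$$

(d) For every prior on programs satisfying (A1)–(A3), and the same coalitions,

$$\sum_j\mathrm{Leak}(C_j)\le\sum_{k=1}^K(\Lambda+\Delta_k).\tag{9}$$

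In particular, suppose $x^*$ has conditional density at most $A$ given the data of any one node. Then the average node learns at most $\Lambda+\log A$ bits beyond $x^*$, and each coalition of at most $r$ nodes learns at most $K$ times this amount. Neither bound depends on $n$ or $\beta$.

The next theorem applies to every protocol on every graph. It allows a trusted helper and correlated randomness that is independent of the data. To say that a node sends at most $B$ bits means that its outgoing messages, including their timing, take at most $2^B$ values.

*Theorem 2: (Converse)* Let $K\ge3$, $M\ge2$, $\kappa\ge16K$ and $\beta\le1/8$. Let $\rho=1/(2q+1)$ for an integer $q\ge1$, and let $0<\delta\le\rho/13$. There is a prior on programs satisfying (A1)–(A3) with the following properties.

(a) If $2^{-n}\le\rho$, then $\Delta_k\le M(n-\log q)$ for every $k$.

(b) Suppose that, on every program satisfying (A1)–(A3), node 1 outputs a point within $\delta$ of $x^*$ with probability at least $1-\beta$, and node 2 sends at most $B$ bits, where $B\ge1$. Then

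$$\mathrm{Leak}(\{2\})\ge(1-8\beta)\,\frac{M-1}2\,\log\frac{\kappa\rho}{192K\delta}-\log B-6.\tag{10}$$

### A. Discussion

The idea behind Theorem 1 is a count of bits. On average, the signs given to a node carry at most $Mn+\frac M2\log\kappa+O(M)$ bits of information. They also locate the optimum to about $n$ digits per coordinate. If those digits were unpredictable, they use up nearly all of that information.

Part (c) needs no prior. Since $\pi_k$ sums to one, the logarithm in (8) exceeds $j$ on at most a $2^{-j}$ fraction of the cells. This exceptional set is fixed by the data of node $k$ and the public parameters. Part (d) also limits inference, which was the goal in [1]. Suppose a private vector in $\mathbb R^m$ has differential entropy $h_0$ bits given $(I_C,x^*)$. By the Gaussian maximum entropy bound, every estimate formed by $C$ has mean squared error at least $\frac m{2\pi e}2^{2(h_0-\mathrm{Leak}(C))/m}$.

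For an example with bounded leakage, suppose the total objective has a $J$-Lipschitz gradient and $x^*$ is interior. Suppose also that a node other than $k$ holds a linear cost vector whose density, given all the remaining data, is at most $w^{-M}$. The gradient map expands volume by at most $J^M$, so $\Delta_k\le M\log(J/w)$ at every accuracy. In contrast, if $x^*$ lies on an active constraint or a kink known to node $k$, then $\Delta_k$ grows with $n$. Theorem 1 still applies, but its bound then grows with $n$ as well.

Theorem 2 shows that growth with predictability cannot be avoided in general. Take $\delta=2^{-n}\sqrt V$. On the prior of Theorem 2, our algorithm has average leakage at most

$$\tfrac M2\log\kappa+M\log(\rho/\delta)+O(M\log V).$$

Every protocol with communication polynomial in $V$ leaks to node 2 at least

$$(1-8\beta)\tfrac{M-1}2\big[\log\kappa+\log(\rho/\delta)\big]-O(M\log V).$$

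For fixed $K$ and $\beta\le1/16$, these agree within a constant factor, apart from the $O(M\log V)$ terms.

The result has three further limits. We do not claim that (4) can be evaluated in polynomial time. Bounds (8) and (9) control the sum over nodes, so one node may learn more than the average. Finally, the connectivity assumption excludes the trees allowed in [1]. If oblivious transfer exists, the coordinator can be emulated on any connected graph, but with computational security [22].

## IV. PERFORMANCE ANALYSIS

We first study one node whose signs are fair coin flips. The index $k$ is omitted in the next two lemmas.

*Lemma 1:* Each $F_t$ is $\frac\sigma2$-strongly convex and has a $\frac1\nu$-Lipschitz gradient. For $t<N$ and each $x$, the minimizer $S$ in (4) is unique, and $H=h\mu_tS^{-2}$ has eigenvalues in $[\sigma/2,1/\nu]$. Put $\lambda=\nabla F_t(x)$ and $\lambda'(\omega)=\nabla F_{t+1}(x+S\omega)$. Then

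$$\mathbb E\,\lambda'(\omega)=\lambda,\qquad\mathbb E\,\lambda'(\omega)\,\omega^T=HS.\tag{11}$$

Moreover, the variable $Y(\omega)=S\omega\cdot(\lambda'(\omega)-\lambda)$ satisfies

$$\mathbb E\,Y=Mh\mu_t,\qquad Y\ge-Mh\mu_t.\tag{12}$$

*Proof:* The function $F_N$ is a Moreau envelope. Its gradient is $\frac1\nu$-Lipschitz, and its strong convexity constant is $\sigma/(1+\nu\sigma)\ge\sigma/2$, because $\nu\sigma=4^{-n}\kappa^{-2}\le1$.

Assume that $F_{t+1}$ has both properties. The expression in (4) is strictly convex in $S$. It tends to infinity when $S$ becomes singular or unbounded. Hence its minimizer is unique and is continuous in $x$. Because

$$\mathbb E\|x+S\omega\|^2=\|x\|^2+\operatorname{tr}S^2,$$

the expression remains jointly convex in $(x,S)$ after $\frac\sigma4\|x\|^2$ is subtracted. Minimizing over $S$ shows that $F_t$ is $\frac\sigma2$-strongly convex. Also, $F_t(x)-\|x\|^2/(2\nu)$ is a minimum of concave functions, and so is concave. A convex function with this property has a $\frac1\nu$-Lipschitz gradient.

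Hold $S$ at its optimal value for $x$. The expression in (4), as a function of the point, touches $F_t$ from above at $x$. The two gradients therefore agree, which is the first identity in (11).

The divergence theorem gives $\mathbb E\,\lambda'(\omega)\omega^T=\bar HS$. Here $\bar H$ is the average of $\nabla^2F_{t+1}(x+Sz)$ over the solid ball $\|z\|\le\sqrt M$. The Hessian exists almost everywhere and has eigenvalues in $[\sigma/2,1/\nu]$. Optimality of $S$ among symmetric matrices gives

$$\bar HS+S\bar H=2h\mu_tS^{-1}.$$

Since $S\succ0$, this linear equation for $\bar H$ has the unique solution $h\mu_tS^{-2}=H$. This proves the eigenvalue bounds and the second identity. It also gives $\mathbb E\,Y=\operatorname{tr}(SHS)=Mh\mu_t$.

Finally, convexity gives $S(\omega-\tilde\omega)\cdot(\lambda'(\omega)-\lambda'(\tilde\omega))\ge0$ for all $\omega,\tilde\omega$. Averaging over uniform $\tilde\omega$ gives $Y(\omega)+Mh\mu_t\ge0$. □

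*Lemma 2:* For all $t$ and $x$,

$$(x-x^*)\cdot(\nabla F_t(x)-\lambda^*)\ge-M\mu_t.\tag{13}$$

The minimizer of every $F_t$ lies in $[0,1]^M$.

*Proof:* First take $t=N$. Let $y$ be the minimizer in (3), and put $\lambda=\nabla F_N(x)$. Then $x=y+\nu\lambda$ and $\lambda\in\partial\phi(y)$. By (A3),

$$\nu\lambda\cdot(\lambda-\lambda^*)\ge-\nu\|\lambda^*\|^2/4\ge-M\mu_N.$$

Together with (A2), this gives

$$(x-x^*)\cdot(\lambda-\lambda^*)+M\mu_N\ \ge\ (y-x^*)\cdot(\lambda-\lambda^*)\ \ge\ \sigma\|y-x^*\|^2.\tag{14}$$

For $t<N$, start a walk with fair signs at $x$. By Lemma 1, its position and its gradient are martingales, and step $j$ increases the expected left side of (13) by $Mh\mu_j$. These increases total $M(\mu_t-\mu_N)$. Hence (14) implies (13).

If this walk starts at the minimizer of $F_t$, its final gradient has mean zero. The starting point then equals $\mathbb E[y+\nu\lambda]=\mathbb E\,y$, which lies in the cube. □

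We now return to the steered walks. Write $\lambda_k[t]=\nabla F_{k,t}(x_k[t])$, and define the *Lyapunov function* $L$ by

$$D[t]\triangleq\sum_k(x_k[t]-x^*)\cdot(\lambda_k[t]-\lambda_k^*),\qquad L[t]\triangleq\frac{D[t]}{\mu_t}+KM.$$

Lemma 2 gives $L[t]\ge0$. Initially $\lambda_k[0]=0$ and $x_k[0]$ lies in the cube, so $D[0]\le KMG$. Using (14) at the final time, we obtain

$$L[0]\le2KM,\qquad L[N]\ge4^n\sum_k\|y_k-x^*\|^2.\tag{15}$$

*Theorem 3: (Lyapunov Drift)* Assume exact arithmetic. If steering is not switched off at iteration $t$ and $hL[t]\le\alpha^2$, then

$$\mathbb E\big\{L[t+1]-L[t]\ \big|\ \text{past}\big\}+\|v[t]\|^2\le\frac{KMh}{1-h}\big(1+2\alpha\sqrt M\big).\tag{16}$$

*Proof:* The vector $v_k$ does not depend on the current directions $\omega_1,\ldots,\omega_K$. Hence $s_k\omega_k$ has density $1+v_k\cdot\omega$ with respect to the uniform law. By (11), the mean changes of $x_k$ and $\lambda_k$ are exactly

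$$S_kv_k=\theta hu_k\qquad\text{and}\qquad H_kS_kv_k=\theta hH_ku_k.$$

The mean inner product of the two changes is

$$\mathbb E\big[(1+v_k\cdot\omega)Y\big]=Mh\mu_t+\mathbb E\big[(v_k\cdot\omega)(Y+Mh\mu_t)\big]\le Mh\mu_t\big(1+2\alpha\sqrt M\big).$$

Here we used (12) and $|v_k\cdot\omega|\le\alpha\sqrt M$.

By (5), every $x_k+u_k$ equals $\hat x$, and $\sum_k(\lambda_k+H_ku_k)=0$. Since also $\sum_k\lambda_k^*=0$,

$$\sum_k(x_k+u_k-x^*)\cdot(\lambda_k+H_ku_k-\lambda_k^*)=0.$$

Put $E=\sum_ku_k\cdot H_ku_k$. Expanding the last equation gives

$$\sum_k\big[u_k\cdot(\lambda_k-\lambda_k^*)+(x_k-x^*)\cdot H_ku_k\big]=-D[t]-E.$$

Consequently,

$$\mathbb E\{D[t+1]\mid\text{past}\}\le(1-\theta h)D[t]-\theta hE+KMh\mu_t\big(1+2\alpha\sqrt M\big).$$

Divide by $\mu_{t+1}=(1-h)\mu_t$, and use $\|v[t]\|^2=\theta^2hE/\mu_t$. The drift of $L$ is then at most

$$\frac1{1-h}\Big[(1-\theta)\frac{hD[t]}{\mu_t}-\frac{\|v[t]\|^2}\theta+KMh\big(1+2\alpha\sqrt M\big)\Big].$$

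If $\theta=1$, this implies (16). If $\theta<1$, then $\|v[t]\|=\alpha$. Since $1/\theta\ge2-\theta$ and $hD[t]/\mu_t\le hL[t]\le\alpha^2$,

$$\frac{\|v[t]\|^2}\theta\ge\|v[t]\|^2+(1-\theta)\frac{hD[t]}{\mu_t},$$

and (16) follows again. □

### A. Proof of Theorem 1

Since $K\ge3$, we have $V\ge52$, $KMT\le V/4$, $M\le V/52$, and $h\le T/N\le V^{-7}$.

*Rounding and communication.* Rescale the costs so that $\sigma=1$. By Lemma 1, each step (6) has length at most $\sqrt{2M\kappa}$. Each $\nabla F_{k,t}$ is $\frac1\nu$-Lipschitz and, by Lemma 2, vanishes somewhere in the cube. It follows that, on every possible run, $x_k$, $\lambda_k$, $L$, $S_k^{\pm1}$ and $H_k^{\pm1}$ are bounded by a fixed power of $Ve^T$.

The vector $v[t]$ is obtained from these quantities by arithmetic operations, inversion of matrices with such bounds, and projection onto a ball. Therefore $O(T+\log V)$ bits per number make the error in each sign's mean smaller than any prescribed fixed power of $1/(Ve^T)$.

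We keep the symbols $v[t]$ and $Q[t]$ for the exact values, with $v[t]=0$ after the actual switch-off. Choose the precision so that:

- the computed counter stays within $1/2$ of $Q[t]$;
- rounding changes each drift in (16) by at most $1/(10N)$;
- the error in each sign's mean is at most $1/(10KN)$.

Then $Q[N]\le V^2+1$, and $Q[t]\ge V^2-1$ once steering is switched off. The coordinator's circuits have total size polynomial in $V$. This proves (a).

*Accuracy.* Let $\tau$ be the first $t$ at which $t=N$, or steering is switched off, or $L[t]>V^3$. Because $hV^3\le\alpha^2$, Theorem 3 applies whenever $t<\tau$. We have

$$\frac h{1-h}=e^{T/N}-1\le\frac TN\Big(1+\frac TN\Big),$$

so $N$ times the right side of (16) is at most $KMT+1/10$. Summing the drifts up to time $\tau$, and including rounding, gives

$$\mathbb E\{L[\tau]+Q[\tau]\}\le KM(T+2)+\tfrac15\le\beta V/4.\tag{17}$$

By Markov's inequality, $L[\tau]+Q[\tau]\le V$ with probability at least $1-\beta$. On this event $\tau=N$, and (15) gives the first bound in (7). Since $\lambda_k[N]\in\partial\phi_k(y_k)$,

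$$\sum_k\phi_k(y_k)-g^*\le\sum_k(\lambda_k[N]-\lambda_k^*)\cdot(y_k-x^*)+\sum_k\lambda_k^*\cdot(y_k-x^*).$$

By (14), the first sum on the right is at most $\mu_NV=\sigma\delta^2$. The second is at most $G\sqrt{KM}\,\delta$ by the Cauchy–Schwarz inequality. Each $y_k$ lies in the domain of $\phi_k$, so the local constraints hold. This proves (b).

We record two more consequences of (17) and Markov's inequality:

$$\Pr[\tau<N]\le\frac1{3V},\qquad\mathbb E\{Q[N]-Q[\tau]\}\le\frac{V^2+1}{4V^2}\le\frac13.\tag{18}$$

For the second, note that $Q$ can increase after time $\tau$ only if $L[\tau]>V^3$.

*Information in the signs.* Until the final conversion to bits, relative entropy is measured in nats. Call the sequence of pairs $(\omega_k,s_k)$ the *record* of node $k$. For a fixed program, let $P$ be the joint law of all records. Let $P_k^0$ be the law of one record when its signs are fair.

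A sign with mean $z$ has relative entropy

$$\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}\le\frac{z^2}2(1+z^2)$$

with respect to a fair sign. The left side is 1-Lipschitz for $|z|\le1/2$. In our case $z=v_k\cdot\omega_k$ up to rounding, so $z^2\le M\alpha^2$ and $\mathbb E\{z^2\mid\text{past}\}=\|v_k\|^2$. The chain rule, together with $Q[N]\le V^2+1$ and (18), gives

$$\mathrm{KL}\Big(P\,\Big\|\,\prod_kP_k^0\Big)\le\frac{1+M\alpha^2}2\,\mathbb E\,Q[N]+\frac1{10}\le\frac12\mathbb E\,Q[\tau]+\frac13.\tag{19}$$

*The simulator.* The output $y_k$ is determined by $I_k$ and the record of node $k$. For $x\in[0,1]^M$, define

$$W_k(x)=\tfrac12\min\{4^n\|y_k-x\|^2,\ MT\},\qquad Z_k(x)=\mathbb E_{P_k^0}\,e^{-W_k(x)}.$$

Let $R_k$ be the law on records with density $e^{-W_k(x^*)}/Z_k(x^*)$ with respect to $P_k^0$. It describes a fair walk reweighted to end near $x^*$, and it depends only on $I_k$ and $x^*$.

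If $\tau=N$, then $\sum_kW_k(x^*)\le L[\tau]/2$ by (15). Otherwise the sum is at most $KMT/2\le V/8$. By (18),

$$\mathbb E_P\sum_kW_k(x^*)\le\tfrac12\mathbb E\,L[\tau]+\tfrac1{24}.$$

Combining this with (17) and (19),

$$\begin{aligned}\mathrm{KL}\Big(P\,\Big\|\,\prod_kR_k\Big)&=\mathrm{KL}\Big(P\,\Big\|\,\prod_kP_k^0\Big)+\mathbb E_P\sum_kW_k(x^*)+\sum_k\ln Z_k(x^*)\\&\le KM+\frac12+\sum_k\ln\big(e^{MT/2}Z_k(x^*)\big).\end{aligned}\tag{20}$$

For a cell $X$, put $w_k(X)=e^{MT/2}\sup_{x\in X}Z_k(x)$. Let $\pi_k$ be $w_k$ normalized to sum to one. For any $y$, summing one coordinate at a time gives

$$\sum_X\sup_{x\in X}e^{-4^n\|y-x\|^2/2}\le\Big(1+2\sum_{j\ge0}e^{-j^2/2}\Big)^M\le5^M.$$

We also have $e^{-W_k(x)}\le e^{-MT/2}+e^{-4^n\|y_k-x\|^2/2}$ and $e^{MT/2}=2^{Mn}\kappa^{M/2}$. Hence

$$\sum_Xw_k(X)\le2^{Mn}\big(1+5^M\kappa^{M/2}\big)\le2^{Mn+1}\,5^M\kappa^{M/2}.$$

It follows that

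$$e^{MT/2}Z_k(x^*)\le2\cdot5^M\kappa^{M/2}\cdot2^{Mn}\pi_k([x^*]).$$

Substitute this into (20) and convert to bits. Since $\log(5e)<4$, the right side of (8) is an upper bound on $\mathrm{KL}(P\,\|\prod_kR_k)$.

Relative entropy with respect to a product law is at least the sum of the relative entropies of disjoint marginals. By the security of the emulation, $\mathrm{View}_C$ can be generated from $I_C$ and the records of $C$. Define $\mathrm{Sim}_C$ by applying the same procedure to records drawn from $\prod_{k\in C}R_k$. The data processing inequality proves (c).

Finally, the law of $\mathrm{Sim}_C$ depends only on $(I_C,x^*)$. Thus $\mathrm{Leak}(C)$ is at most the prior average of $\mathrm{KL}(\mathrm{View}_C\,\|\,\mathrm{Sim}_C)$. Since $\pi_k$ depends only on $I_k$, Gibbs' inequality gives

$$\mathbb E\log\pi_k([x^*])\le-\mathbb H([x^*]\mid I_k).$$

Averaging (8) proves (d). □

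### B. Proof of Theorem 2

*The programs.* Put $\eta=G\rho/16$ and $\gamma=96K\delta/(\kappa\rho)$, so that $\gamma\le1/2$. Choose a maximal family of unit vectors $e_1,\ldots,e_m$ with mutual distances at least $\sqrt{2\gamma}$. Then $e_i\cdot e_j\le1-\gamma$ for $i\ne j$. The caps of radius $\sqrt{2\gamma}$ around these vectors cover the sphere, and each has normalized area at most $(2\gamma)^{(M-1)/2}$. Therefore

$$m\ge\Big(\frac{\kappa\rho}{192K\delta}\Big)^{(M-1)/2}.\tag{21}$$

Node 2 holds a table $z\in\{0,1\}^m$, which defines the convex function

$$c(y)=\max\Big\{(1-\gamma)\|y\|,\ \max_{j:z_j=1}e_j\cdot y\Big\}.$$

Node 1 holds an index $i\le m$. Nodes 1 and 3 also hold vectors $a_1$ and $a_3$ in $\rho\{1,\ldots,q\}^M$. The only constraint is $x\in[0,1]^M$. Every node has the cost $\frac\sigma2\|x\|^2$, and the first three nodes add the following terms:

$$\begin{aligned}\text{Node 1:}\quad&-(G/2+K\sigma)\,a_1\cdot x-\eta(1-\gamma/2)\,e_i\cdot x,\\ \text{Node 2:}\quad&\max_{a\in\rho\{2,\ldots,2q\}^M}\Big\{\tfrac G2\,a\cdot x-\tfrac G4\|a\|^2+\eta\,c(x-a)\Big\},\\ \text{Node 3:}\quad&-(G/2+K\sigma)\,a_3\cdot x.\end{aligned}$$

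Each term in the maximum equals $\frac G4\|x\|^2$ plus the quantity $\eta c(x-a)-\frac G4\|x-a\|^2$. If $\|x-a\|\le\rho/4$, this quantity is at least $-G\rho^2/64$. For every other grid point, which is at distance at least $3\rho/4$, it is at most $-3G\rho^2/32$. So the term for $a$ attains the maximum throughout that ball.

Now take $a=a_1+a_3$ and $y=x-a$. For $\|y\|\le\rho/4$, the total cost is a constant plus

$$\eta\,c(y)-\eta(1-\gamma/2)\,e_i\cdot y+\tfrac{K\sigma}2\|y\|^2.\tag{22}$$

If $z_i=1$, then (22) is at least $\frac{K\sigma}2\|y\|^2$, and so $x^*=a$. If $z_i=0$, then (22) is at least $-\frac{\eta\gamma}2\|y\|+\frac{K\sigma}2\|y\|^2$, with equality along $e_i$. Its minimum is at distance $\eta\gamma/(2K\sigma)=3\delta<\rho/4$, and so $x^*=a+3\delta e_i$.

In both cases $x^*$ is interior to the cube. All local subgradients there have entries of magnitude at most $G/2+(K+1)\sigma+\eta\le G$. Thus (A1)–(A3) hold. Moreover, a point within $\delta$ of $x^*$ determines $z_i$ once $a$ is known.

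For the prior, draw $a_1,a_3,i,z$ independently and uniformly, and condition on $z_i=1$. Then $x^*=a_1+a_3$. Each node is ignorant of at least one of the two summands, and distinct grid points lie in distinct cells when $2^{-n}\le\rho$. Hence $\mathbb H([x^*]\mid I_k)\ge M\log q$. This proves (a).

*The information bound.* Let $\Pi$ consist of the random choices of node 2 and all messages on its links. By the chain rule,

$$\mathrm{Leak}(\{2\})\ge\mathbb I(i;\Pi\mid z,a_1,a_3).$$

We may therefore fix $a_1$ and $a_3$.

First run the protocol with $i$ and $z$ independent and uniform. The event that $\Pi$ takes a given value is the intersection of a condition on $z$ and a condition on $i$ and the random choices. Hence, given $\Pi$, the table $z$ is independent of $i$ and of the output of node 1. Also $\mathbb I(z;\Pi)\le B$. Indeed, $z$ is independent of $i$ and all random choices, and once these are fixed, $\Pi$ is determined by what node 2 sends.

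Let $\mathcal J$ be the set of indices $j$ with $\Pr[z_j=1\mid\Pi]\notin[1/4,3/4]$. Each such bit has posterior entropy below $5/6$, so $\mathbb E|\mathcal J|\le6B$. When $i\notin\mathcal J$, the output of node 1 identifies $z_i$ wrongly with probability at least $1/4$. Hence $\Pr[i\notin\mathcal J]\le4\beta$.

Now condition on $z_i=1$, an event of probability $1/2$. Under the resulting prior,

$$\mathbb E|\mathcal J|\le12B,\qquad\Pr[i\notin\mathcal J]\le8\beta.$$

Describe $i$ by saying whether it lies in $\mathcal J$, and then giving its position in $\mathcal J$ or in the whole table. This yields

$$\mathbb H(i\mid\Pi)\le1+8\beta\log m+\log(1+12B)\le8\beta\log m+\log B+5.$$

On the other hand, $\mathbb I(i;z)=\mathbb H(z)-\mathbb H(z\mid i)\le m-(m-1)=1$, so $\mathbb H(i\mid z)\ge\log m-1$. Subtracting the two bounds,

$$\mathbb I(i;\Pi\mid z)\ge(1-8\beta)\log m-\log B-6.$$

With (21), this proves (10). □

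## V. CONCLUSIONS

A sufficiently connected network with an honest majority can solve a strongly convex program with bounded multipliers using polynomial communication, while leaking only $\frac M2\log\kappa+O(M)$ bits per node, on average, plus the predictability of the optimum. When the optimum has a bounded density given each node's data, this bound is the same at every accuracy. When the optimum is predictable, there are programs on which no protocol with polynomial communication can keep the leakage bounded.

Three questions remain open. The first is whether the same guarantee is possible with polynomial local computation. The second is whether the coefficient of $\Delta_k$ can be lowered to the value near one half that appears in the converse. The third is whether leakage stays bounded at regular active constraints when each node's multipliers are counted as part of the solution.

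## REFERENCES

[1] M. J. Neely. Distributed and secure computation of convex programs over a network of connected processors. *DCDIS Conference*, 2005.

[2] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, vol. 3, 1987.

[3] S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. *Proc. SODA*, 2020.

[4] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *Proc. STOC*, 2024.

[5] C.-Y. Lin, V. Kostina, and B. Hassibi. Differentially quantized gradient methods. *IEEE Trans. on Information Theory*, vol. 68, 2022.

[6] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu. Coordination complexity: Small information coordinating large populations. *Proc. ITCS*, 2016.

[7] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu. Jointly private convex programming. *Proc. SODA*, 2016.

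[8] Y. Wang and A. Nedić. Tailoring gradient methods for differentially private distributed optimization. *IEEE Trans. on Automatic Control*, vol. 69, 2024.

[9] N. Gupta, S. Gade, N. Chopra, and N. H. Vaidya. Preserving statistical privacy in distributed optimization. arXiv:2004.01312, 2020.

[10] Q. Li, R. Heusdens, and M. G. Christensen. Privacy-preserving distributed optimization via subspace perturbation: A general framework. arXiv:2004.13999, 2020.

[11] M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *Proc. STOC*, 1988.

[12] M. Naor and K. Nissim. Communication preserving protocols for secure function evaluation. *Proc. STOC*, 2001.

[13] G. Aggarwal, N. Mishra, and B. Pinkas. Secure computation of the $k$th-ranked element. *Proc. EUROCRYPT*, 2004.

[14] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, vol. 23, 2013.

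[15] R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Mathematics of Operations Research*, vol. 37, 2012.

[16] E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *Journal of Machine Learning Research*, vol. 14, 2013.

[17] H.-D. Cao. Deformation of Kähler metrics to Kähler–Einstein metrics on compact Kähler manifolds. *Inventiones Mathematicae*, vol. 81, 1985.

[18] J. Backhoff-Veraguas and M. Beiglböck. The most exciting game. *Electronic Communications in Probability*, vol. 29, 2024.

[19] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *Journal of the ACM*, vol. 45, 1998.

[20] R. Jain, J. Radhakrishnan, and P. Sen. Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states. *Proc. FOCS*, 2002.

[21] D. Dolev, C. Dwork, O. Waarts, and M. Yung. Perfectly secure message transmission. *Journal of the ACM*, vol. 40, 1993.

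[22] O. Goldreich, S. Micali, and A. Wigderson. How to play any mental game. *Proc. STOC*, 1987.
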